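# The limits of empirical Bayes scaling of log-concave priors in the white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian series prior whose scale is chosen by marginal likelihood is known to adapt to the smoothness of the signal only up to a finite level. We show that no symmetric log-concave prior, and no fixed hyperprior on its scale, escapes this limitation. If the posterior attains the minimax rate over one Besov ball, then there is a finite smoothness level beyond which its rate does not improve at any nonzero signal. For a ball of smoothness $\beta$ and integrability $q<2$ this level is at most $q\beta/(2-q)$, and the bound is sharp. For $q=1$ scaling therefore gives no adaptation at all. The cause is the marginal likelihood: with another data-driven scale a single Laplace prior adapts over an unbounded range. We also determine the exact contraction rate of the empirical Bayes posterior at every nonzero signal, for every symmetric log-concave prior with polynomially decreasing covariance eigenvalues.

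**AMS subject classifications:** Primary 62G05, 62G20; secondary 62C12, 52A23.

**Keywords and phrases:** Adaptation, saturation, marginal likelihood, Besov prior, log-concave measure, rate of contraction.

## 1. Introduction

The simplest way to tune a nonparametric prior is to multiply it by a constant. For Gaussian process priors this constant is the amplitude, and for the Besov priors used in imaging it plays the role of the regularization parameter. It is usually chosen by maximizing the marginal likelihood (*empirical Bayes*) or given a prior of its own (*hierarchical Bayes*).

Szabó, van der Vaart and van Zanten [23] analyzed both methods for a Gaussian product prior of regularity $\alpha$. The minimax rate is attained for signals of smoothness $\beta<\alpha+1/2$. Beyond this level the rate stops improving, although a deterministic scale could reach $\beta=1+2\alpha$. A related effect for smoothing splines goes back to Wahba [25]. It is natural to ask whether this ceiling belongs to the particular prior. One might hope to remove it with a smoother covariance, heavier tails, dependent coordinates or a better hyperprior.

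Later work leaves this open. Rousseau and Szabó [22] relate the empirical Bayes rate to the prior mass of balls, under testing and entropy conditions, and give a lower bound under a further condition on prior masses. Upper bounds for other Gaussian scale mixtures are given in [15]. For the $p$-exponential product priors of [3], Agapiou and Savva [4] obtain upper bounds that stop improving at $\alpha+1/p$. To treat spatially inhomogeneous Besov classes they tune both the scale and the regularity, and they point out that it is unknown whether this is necessary. Sharp rates for Laplace priors with deterministic scales were found by Dolera, Favaro and Giordano [10]; see also [2]. Adaptation to all smoothness levels, sometimes with logarithmic losses, has been obtained by other means, such as tuning the regularity [18], using infinitely many scale parameters [13], or using tails heavier than exponential [1, 2].

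We answer the question for all symmetric log-concave priors. This class contains all centered Gaussian processes, the Besov priors, their linear images and independent sums, and their restrictions to symmetric convex sets. Our findings are as follows.

* Optimality over one Besov ball always forces a finite ceiling, which applies at *every* nonzero signal.
* For the inhomogeneous balls, $q<2$, optimality at smoothness $\beta$ puts the ceiling at or below $q\beta/(2-q)$. In particular, if the posterior is optimal over a ball with $q=1$, then no nonzero signal, however smooth, is recovered at a polynomially faster rate than the worst signal in that ball.
* This bound is attained by Laplace priors. The same priors have no ceiling if the scale is chosen by a different rule.
* If the covariance eigenvalues decrease polynomially, then the exact rate at every nonzero signal is given by a formula in the quantiles of the one-dimensional marginals of the prior.

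The first two statements also hold in random design regression and in logistic regression.

The proofs rest on two ingredients. First, the prior mass condition of [14] is *necessary* when the scale is chosen by marginal likelihood, although it is not necessary for a deterministic sequence of scales. We show this by iterating the lower bound argument of Castillo [9] over the sample sizes. The underlying idea, that the marginal likelihood also charges a prior for its performance at smaller sample sizes, is familiar from the catch-up phenomenon [24]. Second, we convert prior masses into inequalities between covariance eigenvalues. Here we use the solution of the slicing problem by Klartag and Lehec [17], and its connection with entropy, for which see [6]. The spikes that serve as test signals for $q<2$ are classical in lower bounds for linear and Gaussian methods [11, 5].

Section 2 contains the main results, and Section 3 applies them to Besov priors. The proofs are in Sections 4–7 and the appendix.

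The letters $c,C$ denote positive constants that may change from line to line. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The norm of $\ell^2$ is $\|\cdot\|$, its closed balls are $B(\theta,\varepsilon)$, and its standard basis is $e_1,e_2,\ldots$.

## 2. Main results

### 2.1. Setup

We observe $X=(X_1,X_2,\ldots)$, where

$$X_k=\theta_{0,k}+n^{-1/2}Z_k,\qquad k=1,2,\ldots,\tag{2.1}$$

with $\theta_0\in\ell^2$ and independent standard normal $Z_k$. Probabilities and expectations under (2.1) are denoted by $\mathrm P_0$ and $\mathrm E_0$.

For $1\le q\le\infty$ put $\rho_q=1/q-1/2$. For $\beta>\max(\rho_q,0)$ and $R>0$ the Besov ball is

$$\Theta_q^\beta(R)=\bigl\{\theta:\ \|(k^{\beta-\rho_q}\theta_k)_k\|_q\le R\bigr\}.\tag{2.2}$$

This is a hyper-rectangle for $q=\infty$ and a Sobolev ball for $q=2$. Its minimax rate is $n^{-\beta/(1+2\beta)}$, see [11].

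A *base prior* $\Pi$ is the law of a symmetric log-concave random element $W$ of $\ell^2$ that is not confined to a finite-dimensional subspace. It does not depend on $n$. The norm $\|W\|$ has an exponential tail [7]. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the positive eigenvalues of the covariance operator, and let $P_k$ be the projection on the first $k$ eigenvectors. Put

$$s_k=(\sigma_1\cdots\sigma_k)^{1/k},\qquad \operatorname{sd}(u)=\bigl(\mathrm E\langle W,u\rangle^2\bigr)^{1/2}.$$

The eigenvectors need not be related to the basis in (2.2).

For $N>0$ and $u\in\ell^2$ define the quantile $t_N(u)$ by

$$\Pr\bigl(|\langle W,u\rangle|\ge t_N(u)\bigr)=e^{-N},\tag{2.3}$$

with $t_N(u)=0$ if $\operatorname{sd}(u)=0$. The tail function of $|\langle W,u\rangle|$ is log-concave, so

$$t_N(u)\le t_{AN}(u)\le A\,t_N(u),\qquad A\ge1.\tag{2.4}$$

We say that $\Pi$ has *tails of order* $p\in[1,2]$ if

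$$t_N(u)\le CN^{1/p}\operatorname{sd}(u),\qquad N\ge1,\ u\in\ell^2.\tag{2.5}$$

By (2.4) and Chebyshev's inequality, every base prior has tails of order 1. Gaussian priors have tails of order 2.

For $\tau\ge0$ let $\Pi_\tau$ be the law of $\tau W$. The likelihood ratio is

$$\Lambda_n(\theta)=\exp\bigl(\sqrt n\langle Z,\theta-\theta_0\rangle-n\|\theta-\theta_0\|^2/2\bigr).$$

Put

$$L_n(\tau,A)=\int_A\Lambda_n\,d\Pi_\tau,\qquad L_n(\tau)=L_n(\tau,\ell^2).\tag{2.6}$$

Then $L_n(\tau)$ is the marginal likelihood, up to a factor free of $\tau$, and the posterior is $\Pi_\tau(A\mid X)=L_n(\tau,A)/L_n(\tau)$. The supremum of $L_n$ is almost surely finite by Lemma A.4. We let $\hat\tau_n$ be any statistic with $L_n(\hat\tau_n)\ge\frac12\sup_{\tau\ge0}L_n(\tau)$. The *empirical Bayes posterior* is $\Pi_{\hat\tau_n}(\cdot\mid X)$.

A sequence of posteriors $\Pi^{(n)}(\cdot\mid X)$ *contracts at rate $\varepsilon_n$ on* $\Theta$ if, for every $M_n\to\infty$,

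$$\inf_{\theta_0\in\Theta}\mathrm E_0\Pi^{(n)}\bigl(B(\theta_0,M_n\varepsilon_n)\mid X\bigr)\to1.$$

We say that it *saturates at level* $b$ if, for every $\gamma>b$ and every $\theta_0\ne0$,

$$\liminf_{n\to\infty}\mathrm E_0\Pi^{(n)}\bigl(B(\theta_0,n^{-\gamma/(1+2\gamma)})\mid X\bigr)=0.$$

Saturation is thus a statement about each individual nonzero signal, including those with a single nonzero coordinate.

### 2.2. Main results

Our first theorem concerns priors of regularity $\alpha>0$, in the sense that

$$\sigma_k\asymp k^{-1/2-\alpha}.\tag{2.7}$$

Let $\nu_n=\nu_n(\theta_0)$ be the smallest $\nu\ge(\log n)^2$ such that

$$\langle\theta_0,u\rangle\le\sqrt{\nu/n}\,\bigl(\|u\|+\nu^\alpha t_\nu(u)\bigr)\qquad\text{for all }u\in\ell^2,\tag{2.8}$$

and put $\varepsilon_n(\theta_0)=\sqrt{\nu_n/n}$. The right side of (2.8) is continuous and increasing in $\nu$, and the inequality holds for $\nu\ge n\|\theta_0\|^2$, so $\nu_n$ is well defined.

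**Theorem 2.1.** *Let the base prior satisfy (2.7). There are constants $0<m<M$, depending only on $\Pi$, such that for every $R$,*

$$\sup_{\|\theta_0\|\le R}\mathrm E_0\Pi_{\hat\tau_n}\bigl(\theta:\|\theta-\theta_0\|>M\varepsilon_n(\theta_0)\mid X\bigr)\to0,$$

*and for every $\theta_0\neq0$,*

$$\mathrm E_0\Pi_{\hat\tau_n}\bigl(\theta:\|\theta-\theta_0\|\le m\varepsilon_n(\theta_0)\mid X\bigr)\to0.$$

For the Gaussian prior of [23] we have $t_\nu(u)\asymp\sqrt\nu\operatorname{sd}(u)$. Up to constants, (2.8) then reads

$$\sum_k\frac{k^{1+2\alpha}\theta_{0,k}^2}{k^{1+2\alpha}+\nu^{1+2\alpha}}\le\frac\nu n,$$

which gives the three rates found there. In general, taking $u=\theta_0$ in (2.8) shows that under (2.5),

$$\varepsilon_n(\theta_0)\gtrsim n^{-b/(1+2b)},\qquad b=\alpha+1/p,\qquad\text{for every }\theta_0\ne0.\tag{2.9}$$

Scaling therefore adds at most one derivative to the regularity of the prior.

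The next theorem is our main result. It makes no assumption on the eigenvalues.

**Theorem 2.2.** *Let $\Pi$ be any base prior.*

*(i) Let $1\le q\le\infty$. If the empirical Bayes posterior contracts at rate $n^{-\beta/(1+2\beta)}$ on one ball $\Theta_q^\beta(R)$, then it saturates at a finite level.*

*(ii) Let $1\le q<2$. If, for every $\delta>0$, the empirical Bayes posterior contracts at rate $n^{-\beta/(1+2\beta)+\delta}$ on $\Theta_q^\beta(R)$, then it saturates at level*

$$b=\frac{q}{2-q}\,\beta.$$

*If in addition $\Pi$ has tails of order $p$, then it saturates at level $\beta\rho_p/\rho_q$.*

By (i), no base prior attains the minimax rate on all Sobolev balls, or on all hyper-rectangles. In particular this cannot be achieved by tuning the amplitude of a Gaussian process, whatever its covariance. Part (i) assumes the exact minimax rate.

Part (ii) tolerates logarithmic and other subpolynomial losses. It shows that near-optimality at two smoothness levels $\beta_1<\beta_2$ requires $\beta_2/\beta_1\le q/(2-q)$. For $q=1$ the posterior can be nearly optimal for at most one value of $\beta$. Section 3 shows that the levels in (ii) are sharp.

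### 2.3. Hierarchical Bayes

Let $\lambda$ be a probability measure on $(0,\infty)$, not depending on $n$. Let $\Pi^\lambda(\cdot\mid X)$ be the posterior for the mixture prior $\Pi^\lambda=\int\Pi_\tau\,d\lambda(\tau)$. This prior is in general not log-concave.

**Theorem 2.3.** *Theorem 2.2 holds for $\Pi^\lambda(\cdot\mid X)$, for every $\lambda$. Theorem 2.1 holds for $\Pi^\lambda(\cdot\mid X)$ if there are $c,A>0$ such that $\lambda([\tau,2\tau])\ge c\min(\tau,1/\tau)^A$ for all $\tau>0$.*

The half-Cauchy distribution satisfies the last condition. It is essential for the first assertion that $\lambda$ be fixed, since a hyperprior depending on $n$ could be a point mass at an oracle scale.

### 2.4. Other models

The proof of saturation uses little of the white noise model. Consider experiments $(P_\theta^n:\theta\in\ell^2)$ with positive densities $p_\theta^n$, continuous along rays $\tau\mapsto\tau w$, whose Kullback–Leibler divergences satisfy

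$$\mathrm{KL}(P_\theta^n,P_{\theta'}^n)\le Cn\|\theta-\theta'\|^2.\tag{2.10}$$

Set $\Lambda_n(\theta)=p_\theta^n/p_{\theta_0}^n$, and assume that $\sup_\tau L_n(\tau)$ is almost surely finite. Then Theorem 2.2 and the first assertion of Theorem 2.3 remain true, as we show in Section 6.

Examples are Gaussian regression and logistic regression with a bounded design density, where $\theta$ is the coefficient sequence of the regression function or of the log odds. In both examples the likelihood is bounded.

## 3. Besov priors

For $1\le p\le2$ and $\alpha>0$, the *$p$-exponential prior* [3] has $W_k=k^{-1/2-\alpha}\xi_k$, where the $\xi_k$ are independent with density proportional to $e^{-|x|^p/p}$. The case $p=1$ is the Laplace prior. Put

$$b=\alpha+1/p,\qquad \beta_*=\begin{cases}b\rho_q/\rho_p,&p\le q<2,\\0,&q\ge2.\end{cases}$$

**Corollary 3.1.** *The $p$-exponential prior has tails of order $p$. For $p\le q\le\infty$, its empirical Bayes posterior contracts at rate $n^{-\beta/(1+2\beta)}$ on $\Theta_q^\beta(R)$ for every $R$ and every positive $\beta\in[\beta_*,b)$. If $q=p$, this also holds for $\beta=b$. The same is true of the hierarchical posterior under the condition on $\lambda$ in Theorem 2.3.*

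Suppose that $p\le q<2$ and $\beta\rho_p/\rho_q>1/p$, and choose $\alpha$ so that $b=\beta\rho_p/\rho_q$. The corollary gives the minimax rate on both $\Theta_q^\beta(R)$ and $\Theta_p^b(R)$. Hence the level in Theorem 2.2(ii) cannot be lowered. In particular, Laplace priors have the widest range of adaptation that any base prior can have.

Deterministic scalings of the Laplace prior attain the minimax rate also for $\beta>b$, as shown in [10]. The next result shows that Lepski's method [20] finds such a scale from the data.

Let $\tau(\nu)=\nu^{\alpha+1/2}/\sqrt n$, and let $\hat\theta_\nu$ be the mean of $\Pi_{\tau(\nu)}(\cdot\mid X)$. Let $\mathcal N_n$ be the set of powers of 2 in $[1,n]$. Define $\tilde\nu_n$ as the smallest $\nu\in\mathcal N_n$ such that

$$\int\|\theta-\hat\theta_{\nu'}\|^2\,\Pi_{\tau(\nu)}(d\theta\mid X)\le K\nu'/n\qquad\text{for all }\nu'\in\mathcal N_n,\ \nu'\ge\nu.\tag{3.1}$$

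If there is no such $\nu$, take $\tilde\nu_n=\max\mathcal N_n$.

**Proposition 3.2.** *For the Laplace prior there is a $K$, depending only on $\alpha$, such that $\Pi_{\tau(\tilde\nu_n)}(\cdot\mid X)$ contracts at rate $n^{-\beta/(1+2\beta)}$ on $\Theta_q^\beta(R)$ for all $q\in[1,\infty]$, all $R$, and all positive $\beta\ge\beta_*$.*

For $q=1$, the same scale family is therefore optimal for every $\beta\ge\alpha+1$ when tuned by (3.1), and only for $\beta=\alpha+1$ when tuned by marginal likelihood.

## 4. Proof of Theorem 2.1

Assume that $\|\theta_0\|\le R$, with $R\ge1$. Write $\nu=\nu_n$, $\varepsilon=\varepsilon_n(\theta_0)$ and $\tau_n=\varepsilon\nu^\alpha$. We have $(\log n)^2\le\nu\lesssim n$, so every fixed power of $n$ is $e^{o(\nu)}$. By (2.7) and Stirling's formula, $s_k\asymp k^{-1/2-\alpha}$.

We shall find constants $C_2,M,m$ such that, with probability tending to one,

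$$L_n(\hat\tau_n)\ge e^{-C_2\nu},\tag{4.1}$$

$$\sup_\tau L_n\bigl(\tau,B(\theta_0,M\varepsilon)^c\bigr)\le5e^{-(C_2+1)\nu},\tag{4.2}$$

$$\sup_\tau L_n\bigl(\tau,B(\theta_0,m\varepsilon)\bigr)\le e^{-(C_2+1)\nu}.\tag{4.3}$$

The first two statements hold uniformly in $\|\theta_0\|\le R$, and the third holds for fixed $\theta_0\ne0$. The theorem follows by taking quotients.

### 4.1. Lower bound on the marginal likelihood

Apply Lemma A.4(i) with $\mu=\Pi_{\tau_n}$ and $\delta=C_1\varepsilon$. Together with the following lemma this gives (4.1), with $C_2=C_1+C_1^2+1$.

**Lemma 4.1.** *There is a constant $C_1$, depending only on $\Pi$, such that $\Pi_\tau(B(\theta_0,C_1\varepsilon))\ge e^{-C_1\nu}$ for all $\tau\in[\tau_n,2\tau_n]$.*

*Proof.* Fix $u$ and let $H=\{w:\langle w,u\rangle\ge t_\nu(u)\}$. Then $\Pi(H)\ge e^{-\nu}/2$. The conditional law $Q=\Pi(\cdot\mid H)$ is log-concave, and $\mathrm{KL}(Q,\Pi)\le\nu+1$. By Lemma A.2, its covariance eigenvalues $v_1^2\ge v_2^2\ge\cdots$ satisfy

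$$v_1\cdots v_j\le e^{\nu+1}(Cj^{-1/2-\alpha})^j,\qquad j\ge1.\tag{4.4}$$

Put $k=\lceil\nu\rceil$ and $\bar v=k^{-1/2-\alpha}$. For $j\ge k$, (4.4) gives $v_j\lesssim j^{-1/2-\alpha}$. Let $y_j$ be the centered coordinates in the eigenbasis of $Q$. By Markov's inequality, with $Q$-probability at least $1/2$,

$$\sum_{j\le k}y_j^2/v_j^2\le4k,\qquad\sum_{j>k}y_j^2\le Ck^{-2\alpha}.$$

By comparison of volumes, the ellipsoid on the left can be covered by $3^k\prod_{j\le k}\max(1,v_j/\bar v)$ balls of radius $2\sqrt k\,\bar v=2k^{-\alpha}$. The product equals $v_1\cdots v_l/\bar v^{\,l}$ for some $0\le l\le k$. It is at most $e^{Ck}$, by (4.4) and the inequality $(k/l)^l\le e^k$.

Hence some ball in $\ell^2$ of radius $C\nu^{-\alpha}$ has $Q$-mass at least $e^{-C\nu}$. This ball meets $H$, so after doubling its radius we may take its center in $H$. Moreover $\Pi\ge\Pi(H)Q$. We conclude that, for a constant $C$ independent of $u$, the set

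$$G=\bigl\{x:\ \Pi(B(x,C\nu^{-\alpha}))\ge e^{-C\nu}\bigr\}$$

satisfies $\sup_{x\in G}\langle x,u\rangle\ge t_\nu(u)$ for every $u$.

The set $G$ is convex, by log-concavity. For $\tau\ge\tau_n$, (2.8) and the separation theorem show that $\theta_0$ lies in the closure of $\tau G+B(0,\varepsilon)$. Choose $x\in G$ with $\|\theta_0-\tau x\|\le2\varepsilon$. If also $\tau\le2\tau_n$, then

$$\tau B(x,C\nu^{-\alpha})\subset B\bigl(\theta_0,(2+2C)\varepsilon\bigr).\qquad\square$$

### 4.2. Upper bound for a fixed scale

**Lemma 4.2.** *For all $K,A>0$ there is an $M'$, depending only on $K$, $A$ and $\Pi$, such that for every $\tau\le K\tau_n$,*

$$\mathrm P_0\Bigl(L_n\bigl(\tau,B(\theta_0,M'\varepsilon)^c\bigr)>e^{-A\nu}\Bigr)\le e^{-\nu}.$$

*Proof.* It suffices to prove the bound with $W$, $Z$ and $\theta_0$ replaced by their first $d$ coordinates, with $\nu$, $\varepsilon$ and $\tau$ unchanged and $M'$ independent of $d$. Indeed, as $d\to\infty$ the likelihood ratios converge almost everywhere and the indicators of the complement of the ball increase to their limit, so Fatou's lemma applies. The projection does not increase the covariance eigenvalues.

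Let $\mu$ be the law of $h=\sqrt n(\tau W-\theta_0)$ in $\mathbb R^d$, and define

$$F(z)=\log\int e^{\langle z,h\rangle-\|h\|^2/2}d\mu(h),\qquad dQ_z(h)=e^{\langle z,h\rangle-\|h\|^2/2-F(z)}d\mu(h).$$

The measure $Q_z$ has mean $g=\nabla F(z)$ and covariance $V=\nabla^2F(z)$. It is strongly log-concave on its affine hull. Therefore $0\le V\le I$, by [8]. With $S=\|g\|^2+\operatorname{tr}V$, Gaussian concentration [19] gives

$$Q_z\bigl(\|h\|>\sqrt S+x\bigr)\le e^{-x^2/2},\qquad x>0.\tag{4.5}$$

Since $g$ is 1-Lipschitz, the map $z\mapsto z-g(z)/2$ is injective. A change of variables in the Gaussian integral, which is the finite-dimensional case of Ramer's formula [21], yields

$$\mathrm E_0\Bigl[e^{\langle Z,g\rangle/2-\|g\|^2/8}\det(I-V/2)\Bigr]\le1.$$

Here and below all functions are evaluated at $Z$. Since $\det(I-V/2)\ge e^{-\operatorname{tr}V}$, with probability at least $1-e^{-\nu}$ we have

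$$\langle Z,g\rangle\le\|g\|^2/4+2\operatorname{tr}V+2\nu.$$

The divergence $D=\mathrm{KL}(Q_Z,\mu)$ equals $\langle Z,g\rangle-S/2-F$. On the same event, therefore,

$$F\le-S/4+2\operatorname{tr}V-D+2\nu.\tag{4.6}$$

We next bound the trace in terms of $D$. By Lemma A.2, the $j$th eigenvalue of $V$ is at most

$$Ce^{2D/j}n\tau^2s_j^2\le CK^2e^{2D/j}(\nu/j)^{1+2\alpha}.$$

It is also at most 1. Take $k=\lceil D/4+K'\nu\rceil$, with $K'$ a large constant. Then

$$\operatorname{tr}V\le k+CK^2e^8k(\nu/k)^{1+2\alpha}\le2k\le D/2+2(K'+1)\nu.$$

Inserting this in (4.6) gives $F\le-S/4+C'\nu$, where $C'$ depends only on $K$ and $\Pi$.

The quantity to be bounded is $e^FQ_Z(\|h\|>M'\sqrt\nu)$. If $F\le-A\nu$, there is nothing to prove. Otherwise $S\le4(A+C')\nu$ and $F\le C'\nu$, and (4.5) gives the bound for sufficiently large $M'$. □

### 4.3. Upper bound uniformly in the scale

Apply Lemma A.4(iv) with $k=\lceil\nu\rceil$ and $T=K\tau_n$. We have $\sqrt n\,Ts_k\asymp K$, and $T$ is bounded by a power of $n$. For large $K$, Markov's inequality gives

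$$\sup_{\tau\ge T}L_n(\tau)\le e^{-(C_2+1)\nu}$$

with probability tending to one.

For $\tau\le T$ we split the integral over $w$ at $\|w\|=n^2$. By Lemma A.4(ii), the supremum of the part with $\|w\|>n^2$ has expectation at most

$$\mathrm E\bigl[(1+\sqrt n\,T\|W\|)1\{\|W\|>n^2\}\bigr]\le e^{-cn^2}$$

for large $n$. Since $\nu\lesssim n$, this part is at most $e^{-(C_2+1)\nu}$ with probability tending to one.

For the other part, partition $[0,T]$ into polynomially many intervals of length at most $n^{-3}$. Lemma 4.2, with $A=C_2+1$, holds simultaneously at all endpoints with probability tending to one. Let $\tau$ lie in one of the intervals, say $[\tau',\tau'']$, and let $\|w\|\le n^2$. The function $\log\Lambda_n(\tau w)$ is quadratic in $\tau$, with second derivative $-n\|w\|^2$. Hence

$$\Lambda_n(\tau w)\le2\max\bigl(\Lambda_n(\tau'w),\Lambda_n(\tau''w)\bigr).$$

Both $\tau'w$ and $\tau''w$ are within $1/n\le\varepsilon$ of $\tau w$. With $M=M'+1$, this part of the integral is therefore at most $4e^{-(C_2+1)\nu}$. This proves (4.2).

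### 4.4. Proof that the rate is sharp

Let $\theta_0\ne0$. By (2.9), $\nu$ grows at least like a power of $n$, so eventually $\nu/2\ge(\log n)^2$.

Put $A=2C_2+4$, and suppose that $\Pi_\tau(B(\theta_0,2m\varepsilon))\ge e^{-A\nu}$ for some $\tau$. Lemma A.1, with $N=A\nu$ and $k=\lceil\nu\rceil$, and (2.4) give

$$\langle\theta_0,u\rangle\le2m\varepsilon\bigl(\|u\|+CAe^A\nu^\alpha t_{\nu/2}(u)\bigr)\qquad\text{for all }u.$$

For small $m$ this implies that $\nu/2$ satisfies (2.8), contradicting the minimality of $\nu$. Hence $\sup_\tau\Pi_\tau(B(\theta_0,2m\varepsilon))\le e^{-A\nu}$. Lemma A.4(iii) and Markov's inequality now give (4.3).

## 5. Proof of Theorem 2.2

We first show that contraction implies a lower bound on prior masses. Fast contraction at one nonzero point then forces $s_k$ to decrease quickly, whereas optimality on a Besov ball forces it to decrease slowly.

### 5.1. Necessity of the prior mass condition

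**Lemma 5.1.** *Let $\Theta\subset\ell^2$ be bounded, and let $\beta,M,\eta>0$. Suppose that for all large $n$,*

$$\inf_{\theta_0\in\Theta}\mathrm E_0\Pi_{\hat\tau_n}\bigl(B(\theta_0,Mn^{-\beta/(1+2\beta)})\mid X\bigr)\ge\eta.$$

*Then there is a constant $C_0$ such that, for all large $N$ and all $\theta_0\in\Theta$, some $\tau$ satisfies $\Pi_\tau(B(\theta_0,C_0N^{-\beta}))\ge e^{-N}$. Consequently, for all $k\ge1$ and $u\in\ell^2$,*

$$\langle\theta_0,u\rangle\le C_0N^{-\beta}\Bigl(\|u\|+Ce^{N/k}\frac{t_N(u)}{\sqrt k\,s_k}\Bigr).\tag{5.1}$$

*Proof.* Put $\psi(\varepsilon)=-\log\sup_\tau\Pi_\tau(B(\theta_0,\varepsilon))$ and $\delta_n=Mn^{-\beta/(1+2\beta)}$. Let $\delta\ge\delta_n$. For large $n$, uniformly in $\theta_0$ and $\delta$, we have three statements.

* With probability at least $\eta/2$, the posterior mass of $B(\theta_0,\delta_n)$ is at least $\eta/2$.
* With probability at least $1-\eta/8$, its denominator $L_n(\hat\tau_n)$ is at least $\frac14e^{-\psi(\delta)-n\delta^2}$, by Lemma A.4(i).
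* With probability at least $1-\eta/8$, its numerator is at most $C\sqrt n\,e^{-\psi(2\delta_n)/2}$, by Lemma A.4(iii).

The three events intersect. Since $\log n=o(n\delta_n^2)$, there is an $n_1$ such that

$$\psi(2\delta_n)\le2\psi(\delta)+Cn\delta^2,\qquad n\ge n_1,\ \delta\ge\delta_n.\tag{5.2}$$

Because $\Theta$ is bounded, there is a fixed large $\delta$ with $\psi(\delta)\le1$ throughout $\Theta$. Taking $n=n_1$ in (5.2) shows that $\psi(\varepsilon_*)$ is bounded on $\Theta$, where $\varepsilon_*=2\delta_{n_1}$.

For $\varepsilon<\varepsilon_*$, apply (5.2) with $\delta=4^\beta\varepsilon$ and the smallest $n$ such that $2\delta_n\le\varepsilon$. This $n$ is at most $C\varepsilon^{-2-1/\beta}$, so

$$\psi(\varepsilon)\le2\psi(4^\beta\varepsilon)+C\varepsilon^{-1/\beta}.$$

Thus $\chi(\varepsilon)=\varepsilon^{1/\beta}\psi(\varepsilon)$ satisfies $\chi(\varepsilon)\le\frac12\chi(4^\beta\varepsilon)+C$. It is bounded on $[\varepsilon_*,4^\beta\varepsilon_*]$, and hence by iteration on $(0,\varepsilon_*]$, uniformly in $\theta_0$. This proves the first assertion. The second follows from Lemma A.1. □

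### 5.2. Contraction at a single point

Suppose that the defining property of saturation fails for some $\gamma>0$ and $\theta_0\ne0$. Then Lemma 5.1 applies with $\Theta=\{\theta_0\}$ and exponent $\gamma$. Take $u=\theta_0$ and $k=N$ in (5.1). The first term on the right tends to zero, while the left side is a positive constant. If $\Pi$ has tails of order $p$, it follows that

$$s_N\lesssim N^{\rho_p-\gamma}\qquad\text{for all large }N.\tag{5.3}$$

Consequently, a lower bound $s_k\gtrsim k^{-A}$ implies saturation at level $A+\rho_p$. Recall that $p=1$ is always allowed.

### 5.3. Proof of assertion (i)

The hypothesis of Lemma 5.1 holds on $\Theta_q^\beta(R)$ with $\eta=1/2$ and some $M$. Otherwise a diagonal argument would produce a sequence $M_n\to\infty$ for which contraction fails.

By Kashin's theorem [16], the span of $e_1,\ldots,e_{4k}$ has a subspace of dimension $2k$ on which $\|u\|_1\ge c\sqrt k\,\|u\|$, with $c$ universal. Its intersection with the kernel of $P_k$ contains a subspace of dimension $k$. On the latter subspace $\operatorname{sd}(u)\le\sigma_k\|u\|$.

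Let $N=Jk$, for a constant $J$ to be chosen. By Lemma A.3 this subspace contains a unit vector $u$ with

$$t_N(u)\le Ce^{2J}\sqrt k\,\sigma_k.$$

Define $\theta_{0,j}=R(4k)^{-\beta-1/2}\operatorname{sign}(u_j)$ for $j\le4k$, and $\theta_{0,j}=0$ otherwise. Then $\theta_0\in\Theta_q^\beta(R)$ and $\langle\theta_0,u\rangle\ge ck^{-\beta}$, with $c$ independent of $J$.

Choose $J$ so large that $ck^{-\beta}\ge2C_0N^{-\beta}$. For large $k$, (5.1) then gives $1\le Ce^{3J}\sigma_k/s_k$. Hence there is a finite $A$ such that $s_k\le e^A\sigma_k$ for all $k$. By the definition of $s_k$,

$$(k-1)(\log s_k-\log s_{k-1})=\log\sigma_k-\log s_k\ge-A.$$

Summation gives $s_k\gtrsim k^{-A}$. By Section 5.2, the posterior saturates at level $A+1/2$.

### 5.4. Proof of assertion (ii)

Fix $\kappa$ with $(\beta-\rho_q)/\beta<\kappa<1$, and then $\beta'<\beta$ with $\kappa\beta'>\beta-\rho_q$. By assumption, Lemma 5.1 applies on $\Theta_q^\beta(R)$ with exponent $\beta'$.

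Since $P_k$ has rank $k$, we have $\sum_{j\le2k}\|(I-P_k)e_j\|^2\ge k$. So for some $j\le2k$ the vector $u=(I-P_k)e_j$ satisfies

$$\langle e_j,u\rangle\ge1/2,\qquad\|u\|\le1,\qquad\operatorname{sd}(u)\le\sigma_k\le s_k.$$

The spike $\theta_0=R(2k)^{-(\beta-\rho_q)}e_j$ belongs to $\Theta_q^\beta(R)$. With $N=\lceil k^\kappa\rceil$, we have $\langle\theta_0,u\rangle\ge2C_0N^{-\beta'}$ for large $k$.

Apply (5.1), with its free index $k$ set equal to $N$, and use (2.5). This gives $1\le CN^{\rho_p}s_k/s_N$, that is,

$$s_k\ge cN^{-\rho_p}s_N,\qquad N=\lceil k^\kappa\rceil.\tag{5.4}$$

Let $A>\kappa\rho_p/(1-\kappa)$, so that $A>\kappa(A+\rho_p)$. For all large $k$ we have $N<k$, and (5.4) gives

$$k^As_k\ge ck^AN^{-A-\rho_p}\,N^As_N\ge N^As_N.$$

By induction, $\inf_kk^As_k>0$. Section 5.2 now yields saturation at level $A+\rho_p$.

Finally let $A$ decrease to $\kappa\rho_p/(1-\kappa)$, and let $\kappa$ decrease to $(\beta-\rho_q)/\beta$. The levels $A+\rho_p$ tend to $\beta\rho_p/\rho_q$, so the posterior saturates at this level. For $p=1$ it equals $q\beta/(2-q)$.

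## 6. Proof of Theorem 2.3

The proof of Theorem 2.2 uses the posterior only through Lemma 5.1. In the proof of that lemma, redefine $\psi(\varepsilon)=-\log\Pi^\lambda(B(\theta_0,\varepsilon))$. The bound on the denominator follows from Lemma A.4(i) with $\mu=\Pi^\lambda$. The numerator has expectation $e^{-\psi(\delta_n)}\le e^{-\psi(2\delta_n)/2}$. Thus (5.2) and its iteration remain valid. Since $\Pi^\lambda(B)\le\sup_\tau\Pi_\tau(B)$, the conclusion of the lemma follows. This proves the first assertion.

For the second assertion, note that $n^{-1/2}\le\tau_n\lesssim n^\alpha$. Hence $\lambda([\tau_n,2\tau_n])\ge n^{-C}=e^{-o(\nu)}$. Lemmas 4.1 and A.4(i) give $\int L_n\,d\lambda\ge e^{-C_2\nu}$ with probability tending to one. The numerators of the hierarchical posterior are bounded by the suprema in (4.2) and (4.3), which completes the proof.

We also verify the claim of Section 2.4. Lemma 5.1 uses the model only through Lemma A.4(i) and (iii), and part (iii) uses it only through part (ii).

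Under (2.10), for $\theta\in B(\theta_0,\delta)$,

$$\mathrm E_0(-\log\Lambda_n(\theta))_+\le Cn\delta^2+\mathrm E_0\Lambda_n(\theta)=Cn\delta^2+1.$$

Jensen's and Markov's inequalities then give the lower bound in (i) with probability at least $1-\eta/8$, with $n\delta^2$ replaced by $8(Cn\delta^2+1)/\eta$.

Pinsker's inequality gives $\mathrm E_0|\Lambda_n(\theta)-\Lambda_n(\theta')|\le C\sqrt n\|\theta-\theta'\|$. Summing over successively finer partitions of a segment proves (ii), with $C\sqrt n$ in place of $\sqrt n$. These changes affect only the constant in (5.2).

## 7. Proofs for Section 3

### 7.1. Proof of Corollary 3.1

For $p>1$, let $p'\ge2$ be the conjugate exponent. We have $\log\mathrm Ee^{s\xi_1}\le C(s^2+|s|^{p'})$. The same bound holds for $\sum a_k\xi_k$ whenever $\|a\|=1$. Chernoff's inequality with $s=N^{1/p'}$ proves (2.5). For $p=1$ there is nothing to prove.

We need a lower bound on the quantiles as well. Put $|h|_*=\|(k^{b-\rho_p}h_k)_k\|_p$, and note that $b-\rho_p=\alpha+1/2$. For finitely supported $h$ and a symmetric Borel set $A$,

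$$\Pi(A+h)\ge e^{-|h|_*^p/p}\,\Pi(A).$$

This inequality from [3] follows by averaging the densities of the shifts by $h$ and $-h$, and using $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$.

Take $A=\{w:|\langle w,u\rangle|\le t_1(u)\}$, which has mass at least $1/e$. If $|h|_*^p\le N$ and $N\ge1$, we obtain $\langle h,u\rangle\le t_1(u)+t_{2N}(u)\le3t_N(u)$. By homogeneity and truncation,

$$\langle h,u\rangle\le3N^{-1/p}|h|_*\,t_N(u)\qquad\text{whenever }|h|_*<\infty.\tag{7.1}$$

Let $N=n^{1/(1+2\beta)}$ and $\theta_0\in\Theta_q^\beta(R)$. Define

$$x_k=N^{2\beta}\theta_{0,k}^2,\qquad y_k=N^{-p(b-\beta)}|k^{b-\rho_p}\theta_{0,k}|^p,\qquad z_k=k^{\beta-\rho_q}|\theta_{0,k}|.$$

Then $\|z\|_q\le R$. With $1/r=1/p-1/q$, Hölder's inequality gives

$$\Bigl(\sum_{k\le N}y_k\Bigr)^{1/p}\le RN^{\beta-b}\bigl\|(k^{b-\beta-1/r})_{k\le N}\bigr\|_r\lesssim1,$$

provided that $\beta<b$, or that $\beta=b$ and $q=p$.

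Next we claim that for every positive $\beta\ge\beta_*$,

$$\sum_{k>N}\min(x_k,y_k)\lesssim1.\tag{7.2}$$

For $q\ge2$, Hölder's inequality gives $\sum_{k>N}x_k\lesssim1$. For $q<2$, put $\omega=(2-q)/(2-p)\in(0,1]$. Then $p\omega=q\rho_q/\rho_p$, and for $k>N$,

$$\min(x_k,y_k)\le x_k^{1-\omega}y_k^\omega=z_k^q(N/k)^{q(\beta-\beta_*)}\le z_k^q.$$

This proves (7.2).

Let $h$ keep the coordinates of $\theta_0$ for which $k\le N$ or $y_k\le x_k$, and let its other coordinates be zero. Then $|h|_*\lesssim N^{b-\beta}$ and $\|\theta_0-h\|\lesssim N^{-\beta}=\sqrt{N/n}$. By (7.1),

$$\langle\theta_0,u\rangle\le C\sqrt{N/n}\,\bigl(\|u\|+N^\alpha t_N(u)\bigr)\qquad\text{for all }u.$$

Thus $\nu_n\lesssim N$ uniformly on the ball, and Theorems 2.1 and 2.3 apply.

### 7.2. Proof of Proposition 3.2

Under $\Pi_{\tau(\nu)}(\cdot\mid X)$ the coordinates are independent. The variable $Y=\sqrt n\,\theta_k$ has density proportional to $\exp(-(y-x)^2/2-t|y|)$, where

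$$x=a+Z_k,\qquad a=\sqrt n\,\theta_{0,k},\qquad t=(k/\nu)^{\alpha+1/2}.$$

Its variance is at most 1. Its mean is an odd function of $x$ whose derivative is this variance, so the mean is 1-Lipschitz. Integration by parts shows that the mean is within $t$ of $x$. Hence the risk $r_k=\mathrm E_0\mathrm E((Y-a)^2\mid X)$ is at most $3+2t^2$.

For $t\ge1$ we have a second bound. If $|x|\le t/2$, then $|Y|$ is stochastically smaller than an exponential variable with rate $t/2$, so $\mathrm E(Y^2\mid X)\le8/t^2$. Otherwise $\mathrm E(Y^2\mid X)\le x^2+1\le5x^2$. Since

$$x^21\{|x|>t/2\}\le4a^2+4Z_k^21\{|Z_k|>t/4\},$$

we obtain $r_k\lesssim a^2+t^{-2}$. Summing the smaller of the two bounds gives

$$\sum_kr_k\lesssim\nu+\sum_{k>\nu}\min\bigl(n\theta_{0,k}^2,(k/\nu)^{1+2\alpha}\bigr),$$

with a constant depending only on $\alpha$.

For $\nu\ge N=n^{1/(1+2\beta)}$, the $k$th term of the last series is at most $\min(a^2,|a|t)\le N\min(x_k,y_k)$, in the notation of Section 7.1 with $p=1$. By (7.2) the series is $O(N)$. Hence for large $n$ there is a $\nu_*\in\mathcal N_n$, with $\nu_*\asymp N$, such that

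$$\mathrm E_0\int\|\theta-\theta_0\|^2\,\Pi_{\tau(\nu)}(d\theta\mid X)\le C_\alpha\nu/n,\qquad\nu\ge\nu_*.$$

This holds uniformly on the ball, and $C_\alpha$ depends only on $\alpha$.

The variable $\sqrt n\|\hat\theta_\nu-\theta_0\|$ is a 1-Lipschitz function of $Z$, so its variance is at most 1. Also, $n$ times the total posterior variance is a sum of independent variables in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality, outside an event of probability $O(1/\nu_*)$,

$$\|\hat\theta_\nu-\theta_0\|^2\le4C_\alpha\nu/n\qquad\text{for all }\nu\in\mathcal N_n,\ \nu\ge\nu_*,$$

and the total posterior variance at $\nu_*$ is at most $2C_\alpha\nu_*/n$.

When these bounds hold, $\nu_*$ satisfies (3.1) with $K=18C_\alpha$, so $\tilde\nu_n\le\nu_*$. Using (3.1) with $\nu=\tilde\nu_n$ and $\nu'=\nu_*$, we find

$$\int\|\theta-\theta_0\|^2\,\Pi_{\tau(\tilde\nu_n)}(d\theta\mid X)\le(2K+8C_\alpha)\nu_*/n.$$

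Markov's inequality completes the proof.

## Appendix

A log-concave probability density $f$ on $\mathbb R^k$ with covariance matrix $\Sigma$ satisfies

$$(2\pi e)^{-k/2}\le\|f\|_\infty(\det\Sigma)^{1/2}\le C^k,\tag{A.1}$$

with $C$ universal. The left inequality holds because the Gaussian law maximizes entropy for a given covariance. The right inequality is the slicing theorem [17, (5) and (6)], combined with the fact that $\|f\|_\infty$ is at most $e^k$ times the value of $f$ at its barycenter [12].

If $f$ is even, then $\|f\|_\infty=f(0)$. Integrating the inequality $f(x/2)\ge\sqrt{f(x)f(0)}$ gives

$$\int\sqrt f\le2^k/\sqrt{f(0)}.\tag{A.2}$$

**Lemma A.1.** *For all $x\in\ell^2$, $r>0$ and $k\ge1$,*

$$\Pr\bigl(\|P_k(W-x)\|\le r\bigr)\le\Bigl(\frac{Cr}{\sqrt k\,s_k}\Bigr)^k.\tag{A.3}$$

*If $\Pi_\tau(B(\theta,\varepsilon))\ge e^{-N}$ for some $\tau\ge0$, then for all $k$ and $u$,*

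$$\langle\theta,u\rangle\le\varepsilon\Bigl(\|u\|+Ce^{N/k}\frac{t_N(u)}{\sqrt k\,s_k}\Bigr).$$

*Proof.* By (A.1), the density of $P_kW$ is at most $(C/s_k)^k$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(Cr/\sqrt k)^k$. This gives (A.3).

The second assertion is clear if $\tau=0$. If $\tau>0$, then (A.3) implies $\tau\le Ce^{N/k}\varepsilon/(\sqrt k\,s_k)$. Moreover, $\tau\langle W,u\rangle\ge\langle\theta,u\rangle-\varepsilon\|u\|$ with probability at least $e^{-N}$. Hence $\langle\theta,u\rangle-\varepsilon\|u\|\le\tau t_N(u)$. □

**Lemma A.2.** *Let $\mu$ be a translate of a symmetric log-concave measure on $\ell^2$ or $\mathbb R^d$, whose ordered covariance eigenvalues are at most $a_1^2,a_2^2,\ldots$. Let $Q$ be log-concave, with covariance eigenvalues $v_1^2\ge v_2^2\ge\cdots$ and $D=\mathrm{KL}(Q,\mu)<\infty$. Then for every $k$,*

$$v_1\cdots v_k\le C^ke^Da_1\cdots a_k.$$

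*Proof.* We may assume that $\mu$ is symmetric and $v_k>0$. Project both measures on the first $k$ eigenvectors of $Q$. Since $Q\ll\mu$, both projections are nondegenerate. Let $g$ and $f$ be the densities of the projections of $Q$ and $\mu$. By data processing, Jensen's inequality and (A.2),

$$D\ge2\int g\log\frac g{\sqrt f}-\int g\log g\ge-2\log\int\sqrt f-\log\|g\|_\infty\ge\log\frac{f(0)}{4^k\|g\|_\infty}.$$

By (A.1), $\|g\|_\infty\le C^k/(v_1\cdots v_k)$. The covariance of $f$ has determinant at most $(a_1\cdots a_k)^2$, so (A.1) also gives $f(0)\ge c^k/(a_1\cdots a_k)$. □

**Lemma A.3.** *Let $E$ be a $k$-dimensional subspace on which $\operatorname{sd}(u)\le\sigma\|u\|$. For every $N>0$ there is a unit vector $u\in E$ with $t_N(u)\le Ce^{2N/k}\sqrt k\,\sigma$.*

*Proof.* If the projection of $W$ on $E$ is degenerate, choose $u$ with $\operatorname{sd}(u)=0$. Otherwise let $f$ be its density, and consider the symmetric convex set

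$$G=\{x\in E:\ f(x)\ge4^{-k}e^{-2N}f(0)\}.$$

By (A.2),

$$\int_{E\setminus G}f\le2^{-k}e^{-N}\sqrt{f(0)}\int\sqrt f\le e^{-N}.$$

By (A.1), the volume of $G$ is at most $4^ke^{2N}/f(0)\le(Ce^{2N/k}\sigma)^k$. For $C'$ large, $G$ therefore does not contain the centered ball of radius $r=C'e^{2N/k}\sqrt k\,\sigma$. Hence it lies in a slab $\{x:|\langle x,u\rangle|\le r\}$ with $\|u\|=1$, and $t_N(u)\le r$. □

**Lemma A.4.** *The following statements hold for every base prior.*

*(i) For every probability measure $\mu$ and every $\delta>0$, with probability at least $1-e^{-n\delta^2/8}$,*

$$\int\Lambda_n\,d\mu\ge\mu(B(\theta_0,\delta))\,e^{-n\delta^2}.$$

*(ii) For every $w$ and every compact interval $I\subset[0,\infty)$ of length $|I|$,*

$$\mathrm E_0\sup_{\tau\in I}\Lambda_n(\tau w)\le1+\sqrt n\,\|w\|\,|I|.$$

*(iii) If $\|\theta_0\|\le R$ and $n^{-1/2}\le\varepsilon\le R$, then, with $C$ depending only on $\Pi$ and $R$,*

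$$\mathrm E_0\sup_\tau L_n\bigl(\tau,B(\theta_0,\varepsilon)\bigr)\le C\sqrt n\,\sup_\tau\Pi_\tau\bigl(B(\theta_0,2\varepsilon)\bigr)^{1/2}.$$

*(iv) For $k\ge4$, $T>0$ and $A_k=\{\|P_k(X-\theta_0)\|\le2\sqrt{k/n}\}$,*

$$\mathrm E_0\Bigl[1_{A_k}\sup_{\tau\ge T}L_n(\tau)\Bigr]\le(1+C\sqrt n\,T)\Bigl(\frac C{\sqrt n\,Ts_k}\Bigr)^{k/2}.$$

*Moreover $\mathrm P_0(A_k)\to1$ as $k\to\infty$, and $\sup_\tau L_n(\tau)<\infty$ almost surely.*

*Proof.* (i) Condition $\mu$ on the ball. The average of $\log\Lambda_n$ under the conditioned measure is a Gaussian variable with mean at least $-n\delta^2/2$ and variance at most $n\delta^2$. Apply Jensen's inequality and the Gaussian tail bound.

(ii) If $\tau_0$ is the left endpoint of $I$, then

$$\sup_{\tau\in I}\Lambda_n(\tau w)\le\Lambda_n(\tau_0w)+\int_I|\partial_\tau\log\Lambda_n(\tau w)|\,\Lambda_n(\tau w)\,d\tau.\tag{A.4}$$

Under the parameter $\tau w$, the score has the $N(0,n\|w\|^2)$ distribution. Take expectations.

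(iii) Write $\pi=\sup_\tau\Pi_\tau(B(\theta_0,2\varepsilon))$. Let $\Gamma$ be the set of $w$ such that $\tau w\in B(\theta_0,\varepsilon)$ for some $\tau\ge0$. A ray meets this ball in a segment of length at most $2\varepsilon$. By (ii), the expectation in question is at most $(1+2\sqrt n\,\varepsilon)\Pi(\Gamma)$. It therefore suffices to show that $\Pi(\Gamma)\le C\sqrt\pi/\varepsilon$.

If $\|\theta_0\|\le2\varepsilon$, then $\pi=1$ and this is clear. Otherwise let $x\ge1$. By (A.3) with $k=1$ and Markov's inequality, $\|W\|\notin[1/x,x]$ with probability at most $C/x$. For the remaining $w\in\Gamma$, the relevant scales lie in

$$\bigl[\|\theta_0\|/(2x),\ 3x\|\theta_0\|/2\bigr].$$

Cover this interval by a geometric grid with ratio $1+\varepsilon/(2\|\theta_0\|)$. The grid has at most $C\varepsilon^{-1}\log(3x^2)$ points. If $\tau w\in B(\theta_0,\varepsilon)$, then rounding $\tau$ down to the grid moves $\tau w$ by less than $\varepsilon$. Therefore

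$$\Pi(\Gamma)\le C/x+C\varepsilon^{-1}\pi\log(3x^2).$$

Take $x=\pi^{-1/2}$, or let $x\to\infty$ if $\pi=0$.

(iv) Suppose that $X=\tau W+n^{-1/2}Z$, with $W$ and $Z$ independent. Conditioning on $Z$ and using (A.3) shows that $A_k$ has probability at most

$$a(\tau)=\bigl(C/(\sqrt n\,\tau s_k)\bigr)^k.$$

Now use (A.4) with $I=[T,\infty)$, multiply by $1_{A_k}$, and integrate with respect to $\Pi$ and $\mathrm P_0$. A change of measure and the Cauchy–Schwarz inequality bound the result by

$$a(T)^{1/2}+\bigl(n\,\mathrm E\|W\|^2\bigr)^{1/2}\int_T^\infty a(\tau)^{1/2}d\tau.$$

For $k\ge4$ the integral is at most $Ta(T)^{1/2}$, which gives the stated bound.

Finally, $\mathrm P_0(A_k)=\Pr(\chi_k^2\le4k)\to1$. Hence the supremum over $\tau\ge T$ is almost surely finite. The supremum over $\tau\le T$ has finite expectation by (ii). □

## References

[1] Agapiou, S., and Castillo, I. Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist. 52* (2024).

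[2] Agapiou, S., Castillo, I., and Egels, P. Leveraging tails for adaptation. Preprint, arXiv:2606.20480 (2026).

[3] Agapiou, S., Dashti, M., and Helin, T. Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli 27* (2021).

[4] Agapiou, S., and Savva, A. Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. *Bernoulli 30* (2024).

[5] Agapiou, S., and Wang, S. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli 30* (2024).

[6] Bobkov, S., and Madiman, M. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory 57* (2011).

[7] Borell, C. Convex measures on locally convex spaces. *Ark. Mat. 12* (1974).

[8] Brascamp, H. J., and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal. 22* (1976).

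[9] Castillo, I. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat. 2* (2008).

[10] Dolera, E., Favaro, S., and Giordano, M. On strong posterior contraction rates for Besov-Laplace priors in the white noise model. Preprint, arXiv:2411.06981.

[11] Donoho, D. L., and Johnstone, I. M. Minimax estimation via wavelet shrinkage. *Ann. Statist. 26* (1998).

[12] Fradelizi, M. Sections of convex bodies through their centroid. *Arch. Math. 69* (1997).

[13] Gao, C., and Zhou, H. H. Rate exact Bayesian adaptation with modified block priors. *Ann. Statist. 44* (2016).

[14] Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. Convergence rates of posterior distributions. *Ann. Statist. 28* (2000).

[15] Gugushvili, S., van der Vaart, A. W., and Yan, D. Bayesian linear inverse problems in regularity scales. *Ann. Inst. Henri Poincaré Probab. Stat. 56* (2020).

[16] Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat. 41* (1977).

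[17] Klartag, B., and Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal. 35* (2025). arXiv:2412.15044.

[18] Knapik, B. T., Szabó, B. T., van der Vaart, A. W., and van Zanten, J. H. Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields 164* (2016).

[19] Ledoux, M. *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence, 2001.

[20] Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl. 35* (1990).

[21] Ramer, R. On nonlinear transformations of Gaussian measures. *J. Funct. Anal. 15* (1974).

[22] Rousseau, J., and Szabó, B. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist. 45* (2017).

[23] Szabó, B. T., van der Vaart, A. W., and van Zanten, J. H. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat. 7* (2013), 991–1018.

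[24] van Erven, T., Grünwald, P., and de Rooij, S. Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC–BIC dilemma. *J. R. Stat. Soc. Ser. B 74* (2012).

[25] Wahba, G. A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist. 13* (1985).
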